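# A Short Proof of the Monotone Convergence Theorem for a Super Halley's Family

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barrada, Benkhouya, Lahmer and Chana introduced a family of root-finding methods, indexed by an integer $p$, that extends the super-Halley method. Their main theorem gives monotone convergence on an interval containing the root, provided that there $f',f''\neq0$, $0\le ff''/f'^2<1$, and the iteration function is increasing. We prove it by bounding the ratio of two successive errors. The iteration function is not differentiated, no limit has to be identified, and both sides of the root are treated together. The proof needs two continuous derivatives instead of four, does not use $f''\ne0$, and gives an explicit error bound. The same ratio shows that a member with increasing iteration function is at least as fast as every earlier member. We also give a short proof of the third-order error equation, under a condition on $f''$ at the root that is implicit in the original proof and cannot be omitted.**

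***Index Terms*—Nonlinear equations, Iterative methods, Super Halley's method, Monotone convergence, Order of convergence**

## I. Introduction

A basic problem of numerical analysis is to approximate a simple root $\alpha$ of a real equation

$$f(x)=0. \tag{1}$$

Many iterative methods for (1) are built from the two quantities

$$d(x)=\frac{f(x)}{f'(x)},\qquad L(x)=\frac{f(x)f''(x)}{f'(x)^2}. \tag{2}$$

Newton's method $x_{n+1}=x_n-d(x_n)$ has order two [1]. Multiplying its correction by a suitable function of $L$ raises the order to three, as Gander [2] showed. The methods of Halley, Chebyshev and Euler are of this kind. Their geometry and convergence are discussed by Melman [3] and Amat et al. [4]. Another example is the super-Halley method studied by Gutiérrez and Hernández [5]:

$$x_{n+1}=x_n-\frac{2-L(x_n)}{2(1-L(x_n))}\,d(x_n). \tag{3}$$

Barrada et al. [6] extended (3) to a family (Bp), $p=0,1,2,\dots$, and gave three theorems about it: cubic order, global monotone convergence, and improvement with $p$. The second is the subject of their title, and we regard it as the main theorem. Its proof quotes a formula for the derivative of the iteration function and a lemma proved by induction on $p$. Two inductions on $n$ then show that the iterates are bounded and monotone, and a passage to the limit identifies the root. We know of no other proof for this family. Mukasa [7, Theorem 3.6] recently followed the same plan for a different method.

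In this paper, that argument is replaced by the inequality

$$0\le\frac{x_{n+1}-\alpha}{x_n-\alpha}\le\max L<1,$$

which follows from the hypotheses of [6] by one application of the mean value theorem. Its ingredients are known. The identity $d'=1-L$ is the basis of the textbook treatment of Newton's method as a contraction. The formula for the error ratio appears in [7, Remark 2], where it shows that a negative weight increases the error. Our observation is that every weight of (Bp) is visibly at least 1 on $[0,1)$, so that Newton's contraction bound passes to each member whose iteration function is increasing.

We also prove the other two theorems, keeping the numbering of [6]. No result of the cited papers is assumed. The proof of the main theorem consists of Sections III-B and III-C, and uses only (4)–(6) from the next section.

## II. Derivation of the iterative process

Put $k=f''(x)/(2f'(x))$, so that $L=2kd$. The quadratic Taylor polynomial of $f$ at $x$ vanishes at $x-h$ exactly when $h=d+kh^2$. For $h=Vd$ with $d\ne0$, this reads $V=1+\frac L2V^2$. The weights of [6] are obtained by iterating this equation from the super-Halley weight:

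$$V_0(t)=1+\frac{t}{2(1-t)},\qquad V_{p+1}(t)=1+\frac t2V_p(t)^2. \tag{4}$$

The method (Bp) is

$$x_{n+1}=F_p(x_n),\qquad F_p(x)=x-V_p(L(x))\,d(x). \tag{5}$$

Note that $F_p(\alpha)=\alpha$. For $0\le t<1$, each formula in (4) is 1 plus a nonnegative term. Hence

$$V_p(t)\ge1\qquad(0\le t<1). \tag{6}$$

Theorems 1 and 3 also need the differences $D_p=V_{p+1}-V_p$. From (4),

$$D_0=\frac t2\left(V_0^2-\frac1{1-t}\right)=\frac{t^3}{8(1-t)^2},\qquad D_{p+1}=\frac t2\,(V_{p+1}+V_p)\,D_p. \tag{7}$$

The factor $\frac t2(V_{p+1}+V_p)$ is bounded near $0$ and positive on $(0,1)$. Therefore, for every $p$,

$$D_p(t)=\mathcal O(t^3)\quad(t\to0),\qquad D_p(t)>0\quad(0<t<1). \tag{8}$$

The value of $D_0$ and the inequality $D_p\ge0$ also occur in Lemma 2 of [6] and its proof.

## III. Analysis of convergence

### A. Order of convergence

**Theorem 1.** *Let $p\ge0$. Let $f$ be of class $C^2$ near a simple root $\alpha$, and suppose that $f'''(\alpha)$ exists and*

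$$f''(x)=f''(\alpha)+f'''(\alpha)(x-\alpha)+\mathcal O\big((x-\alpha)^2\big), \tag{9}$$

*as is the case when $f\in C^4$. If $x_0$ is close enough to $\alpha$, then (Bp) converges to $\alpha$, and the errors $e_n=x_n-\alpha$ satisfy*

$$e_{n+1}=-\frac{f'''(\alpha)}{6f'(\alpha)}\,e_n^3+\mathcal O(e_n^4). \tag{10}$$

*Proof:* Let $e=x-\alpha$ be the error at $x$ and $h=V_p(L)d$ the step, so that $F_p(x)-\alpha=e-h$. As $x\to\alpha$, $k$ is bounded and $d$, $L$, $h$ are $\mathcal O(e)$. We show that $h$ and $e$ nearly solve the same quadratic equation.

By (4), $d+kh^2=V_{p+1}(L)\,d$. So (8) gives

$$h-kh^2-d=-D_p(L)\,d=\mathcal O(e^4).$$

With $R=ef'(x)-f(x)-\frac12e^2f''(x)$, we also have $e-ke^2-d=R/f'(x)$. Subtracting,

$$(e-h)\big(1-k(e+h)\big)=\frac{R}{f'(x)}+\mathcal O(e^4). \tag{11}$$

By (9), $f''(s)-f''(x)=f'''(\alpha)(s-x)+\mathcal O(e^2)$ for $s$ between $\alpha$ and $x$. Integration by parts, followed by this estimate, gives

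$$R=\int_\alpha^x(s-\alpha)\big(f''(s)-f''(x)\big)\,ds=-\frac{f'''(\alpha)}6\,e^3+\mathcal O(e^4).$$

Since $1-k(e+h)=1+\mathcal O(e)$ and $f'(x)=f'(\alpha)+\mathcal O(e)$, equation (11) yields (10). In particular $|F_p(x)-\alpha|\le\frac12|x-\alpha|$ near $\alpha$, which proves convergence. ■

*Remark.* Theorem 1 of [6] explicitly assumes only two continuous derivatives, but its proof starts from an expansion, [6, eq. (12)], that implies (9). The statement is false for general $f\in C^2$. Take $f(x)=x+|x|^\gamma$ with $2<\gamma<4$ and $\alpha=0$. Equation (11), which uses only $f\in C^2$, gives

$$F_p(x)\sim-\tfrac12(\gamma-1)(\gamma-2)|x|^\gamma .$$

For $\gamma=5/2$ the convergence is not cubic. For $\gamma=7/2$ we have $f\in C^3$, and (10) still fails.

In fact (9) is the weakest possible assumption. Suppose that $f\in C^2$ and $F_p(x)-\alpha=Ce^3+\mathcal O(e^4)$ as $x\to\alpha$, for some constant $C$. Put $g(x)=f(x)/e$ for $x\ne\alpha$. By (11), $g''=-2R/e^3=A+\mathcal O(e)$ for a constant $A$. The identity $f''=2g'+eg''$ shows that $g'\to f''(\alpha)/2$, so integration gives $g'=f''(\alpha)/2+Ae+\mathcal O(e^2)$. The same identity now gives $f''=f''(\alpha)+3Ae+\mathcal O(e^2)$, which is (9).

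### B. Global convergence of the family

The global results use the following hypothesis:

$$f\in C^2[a,b]\ \text{ has a root }\alpha\in[a,b],\qquad f'\ne0\ \text{ and }\ 0\le L<1\ \text{ on }[a,b]. \tag{H}$$

Since $L$ is continuous, $q=\max_{[a,b]}L$ is less than 1. For $x\neq\alpha$, one step of (Bp) multiplies the error by

$$r_p(x)=\frac{F_p(x)-\alpha}{x-\alpha}=1-V_p(L(x))\,\frac{d(x)}{x-\alpha}. \tag{12}$$

**Lemma 1.** *Under (H), for all $p\ge0$ and all $x\in[a,b]\setminus\{\alpha\}$,*

$$\frac{d(x)}{x-\alpha}\ge1-q>0\qquad\text{and}\qquad r_p(x)\le q.$$

*Proof:* We have $d(\alpha)=0$ and $d'=1-L\ge1-q$, so the mean value theorem gives the first inequality. The second follows from (12), because $V_p\ge1$ by (6). ■

### C. Monotonic convergence of the sequences (Bp)

**Theorem 2.** *Assume (H), let $p\ge0$, and suppose that $F_p$ is nondecreasing on $[a,b]$. For every $x_0\in[a,b]$, the sequence (5) stays between $\alpha$ and $x_0$ and converges to $\alpha$, with*

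$$|x_n-\alpha|\le q^n\,|x_0-\alpha|. \tag{13}$$

*It decreases if $f(x_0)f'(x_0)>0$ and increases if $f(x_0)f'(x_0)<0$, strictly so as long as $x_n\ne\alpha$.*

*Proof:* Since $F_p(\alpha)=\alpha$, the ratio $r_p(x)$ is a difference quotient of a nondecreasing function. With Lemma 1, this gives

$$0\le r_p(x)\le q<1. \tag{14}$$

Thus each step multiplies $x_n-\alpha$ by a number in $[0,q]$. The iterates therefore move toward $\alpha$ without crossing it, and (13) holds. Finally, $f(x_0)f'(x_0)$ has the sign of $d(x_0)$, which by Lemma 1 is the sign of $x_0-\alpha$. ■

Theorem 2 of [6] is this statement without the bound (13), and with the additional hypotheses $f\in C^4[a,b]$ and $f''\neq0$.

## IV. Principal advantage of the family

In [6], one method is shown to be faster than another in the following sense: from a common starting point, its error is no larger at any step. Formula (12) makes this comparison direct, since $p$ enters it only through the weight.

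**Theorem 3.** *Assume (H), let $m>p\ge0$, and suppose that $F_m$ is nondecreasing on $[a,b]$. Let $(u_n)$ and $(w_n)$ be generated by (Bm) and (Bp), respectively, from the same $x_0\in[a,b]$. Then both sequences converge monotonically to $\alpha$ from the same side, and*

$$|u_n-\alpha|\le|w_n-\alpha|\qquad(n\ge0). \tag{15}$$

*If moreover $f''\ne0$ on $[a,b]$ and $x_0\ne\alpha$, the inequality is strict for all $n\ge1$.*

*Proof:* By (8), $V_m\ge V_p$ on $[0,1)$. So (12), Lemma 1, and (14) applied to $F_m$ give

$$0\le r_m\le r_p\le q.$$

As in Theorem 2, both sequences converge monotonically to $\alpha$ from the side of $x_0$. Inequality (15) holds for $n=0$. If it holds for $n$, then $u_n$ lies between $\alpha$ and $w_n$, so $F_m(u_n)$ lies between $\alpha$ and $F_m(w_n)$. Hence

$$|F_m(u_n)-\alpha|\le|F_m(w_n)-\alpha|\le|F_p(w_n)-\alpha|, \tag{16}$$

which is (15) for $n+1$.

If $f''\ne0$, then for $x\ne\alpha$ we have $L(x)>0$, and so $r_p(x)>r_m(x)\ge0$ by (8). For $x_0\ne\alpha$, it follows that no $w_n$ equals $\alpha$ and that the second inequality in (16) is strict. ■

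The case $m=p+1$ contains Theorem 3 of [6], and the induction step (16) is the one used there. Working with the ratios removes the assumption that $F_p$ is also increasing, and gives strictness.

## V. Numerical results

We illustrate the ratios on a test problem from [6]: $f(x)=x^2-11x+30$ on $[6,14]$, with $\alpha=6$. Put $e=x-6$. Then $L=\frac12-\frac1{2(2e+1)^2}$, so (H) holds with $q=144/289\approx0.4983$.

Since $f$ is quadratic, $e=d+ke^2$ exactly, with $k=1/(2e+1)$. The errors $E_p=F_p(x)-6$ therefore satisfy

$$E_0=\frac{e^4}{(e+1)^4-e^4},\qquad E_{p+1}=\frac{E_p\,(2e-E_p)}{2e+1}.$$

The function $E_0$ increases with $e$ and lies in $[0,e]$. On the region $0\le E\le e$, the expression $E(2e-E)/(2e+1)$ lies in $[0,E]$ and is nondecreasing in each variable. By induction every $F_p$ is nondecreasing, so Theorems 2 and 3 apply to all members of the family.

Table I: First step from $x_0=14$, rounded to four decimals.

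| | B0 | B1 | B2 | B3 | B4 |
|---|---|---|---|---|---|
| $r_p(14)$ | 0.2077 | 0.1752 | 0.1504 | 0.1309 | 0.1152 |
| $x_1$ | 7.6617 | 7.4015 | 7.2035 | 7.0475 | 6.9214 |

The ratios in Table I lie in $[0,q]$ and decrease with $p$. The values of $x_1$ for B1, B3 and B4 agree with Table II of [6].

## VI. Conclusion

Under (H), the monotone convergence theorem for (Bp) reduces to two facts about the error ratio. It is nonnegative when the iteration function is nondecreasing, and it is at most $q<1$ because the step is at least as long as Newton's. This proves the main theorem of [6] under weaker hypotheses and with an explicit error bound. The comparison theorem follows because the ratio decreases with $p$. Under the necessary condition (9), the error equation follows by subtracting two quadratic relations.
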